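# Helpful Edits Can Erase the Gain from Correlated Graphs: A Sharp Trade-off in Semirandom Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several unaligned subsamples of a stochastic block model can reveal communities that one subsample cannot. We study how far this gain extends to the semirandom model, in which an adversary adds intra-community edges and deletes inter-community edges of the parent graph before it is subsampled. We consider $k\le\log n$ equal communities with logarithmic intra-community degrees, where the parent is above the exact recovery threshold and one subsample is below it. We show that $o(n)$ such edits, polylogarithmically many at each vertex, erase the gain for any number of subsamples. More precisely, $n^\eta$ edits force $n^{\Psi(\eta)-o(1)}$ errors whenever an explicit exponent $\Psi(\eta)$ is positive. We prove a matching upper bound, and hence a sharp critical budget for exact recovery, for a fixed number of subsamples whose union is above the threshold. The upper bound needs a density condition, which agrees with the matching condition of Yang and Chung for $k=2$ and for all large $k$.

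## I. Introduction

In the stochastic block model (SBM), $n=km$ vertices are divided into $k$ communities of size $m$. Two vertices are joined with probability $p=\alpha\log m/m$ within a community and $q=\beta\log m/m$ across communities, where $\alpha>\beta>0$ are constants. Put
$$D=(\sqrt\alpha-\sqrt\beta)^2 .$$
For $k=o(\log n)$, exact community recovery is possible if $D>1$ and impossible if $D<1$ [5]. If each edge is retained with probability $s$, the condition becomes $sD>1$.

Yang and Chung [1], extending Rácz and Sridhar [2], showed that further subsamples help even when their vertices are permuted. Let $s_r=1-(1-s)^r$. For $k=o(\log n)$, they recover the communities from $r$ subsamples whenever
$$s_rD>1\quad\text{and}\quad s^2(\alpha+(k-1)\beta)>1. \tag{1}$$
They match the graphs and then apply the semidefinite program of [5] to the union.

That program still succeeds after arbitrarily many *monotone* edits, which add edges within communities or delete edges between them. It is therefore natural to try to strengthen the result of [1] so that the parent graph may be edited in this way. If the vertex correspondence is given, this works with no limit on the number of edits.

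The question of this paper is how many monotone edits can be tolerated when the correspondence is unknown. We find a critical budget $n^{\eta_*}$ with $0<\eta_*<1$, under a density condition close to (1). Beyond this budget, no estimator achieves exact recovery from any number of subsamples. With a larger but still sublinear budget, even the exponent of the number of errors returns to that of a single graph.

### A. Semirandom correlated stochastic block models

Fix $\alpha>\beta>0$ and $s\in(0,1)$, and let $2\le k\le\log n$. The data are generated as follows.

1. A labeling $\sigma\in[k]^n$ with communities $V_1,\dots,V_k$ of size $m$ is drawn uniformly, and $G^0$ is drawn from the SBM.
2. An adversary, possibly randomized, sees $(\sigma,G^0)$ and makes monotone edits to obtain the parent $G$. It has *budget* $n^\eta$ if it makes at most $n^\eta$ edits.
3. Graphs $G_1,G_2',\dots,G_r'$ are obtained by retaining each edge of $G$ independently with probability $s$.
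4. For $j\ge2$, $G_j$ is obtained from $G_j'$ by an independent uniform permutation of the vertices.

The adversary does not see the randomness in steps 3 and 4. An estimator sees $G_1,\dots,G_r$ and labels the vertices of $G_1$. Its error $\operatorname{err}(\hat\sigma)$ is the Hamming distance to $\sigma$, minimized over renamings of the communities. Exact recovery means $\operatorname{err}(\hat\sigma)=0$ with probability $1-o(1)$.

### B. Related work and our contribution

For two communities and no adversary, the sharp exact recovery threshold was found by Gaudio, Rácz and Sridhar [3] for $r=2$, and by Rácz and Zhang [4] for every fixed $r$. Both thresholds improve on that of one graph.

The monotone adversary for graph partitioning was studied by Feige and Kilian [6]. For a single graph it does not change the exact recovery threshold [5], [7]. For two communities it also preserves the optimal error exponent [9], as shown in [10], [11]. Moitra, Perry and Wein [8] showed that it does change the weak recovery threshold at constant degree. Ameen and Hajek [12] studied the matching of correlated Erdős–Rényi graphs with corrupted nodes.

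Our results show that the robustness of exact recovery fails for unaligned graphs, and they quantify the failure. It is easy to prevent exact *matching*, for example by making two vertices twins. This alone does not prevent clustering, since the twins may have the same label, and since the other graphs reveal how many members of a confusable group belong to each community. Our lower bound has to defeat such counting as well.

Several ingredients come from earlier work. The estimator uses the core matchings of [13], the expansion of an exceptional set as in [3], and a union bound over labelings as in [9]. Twins are a standard anonymization device; see, for example, [14]. Lemma 9 uses the mixture argument behind privacy amplification by shuffling [15]. Moving a vacancy along a path is related to deletion tolerance of perturbed lattices [16]. All the versions needed for Theorems 1 and 2 are proved here.

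## II. Main Result

### A. Number of misclassified vertices

For $x,y\ge0$ and $0<z\le1$, define
$$I(x,y)=x\log\frac x\alpha-x+\alpha+y\log\frac y\beta-y+\beta,$$
$$J_z(x,y)=-x\log(1-s+sz)-y\log(1-s+s/z),\qquad J=\sup_{0<z\le1}J_z .$$
About $n^{1-I}$ vertices of $G^0$ have $x\log n$ neighbors in their own community and $y\log n$ in a given other one. Subsampling removes the lead of such a vertex with probability about $n^{-J}$. Set
$$\Psi(\eta)=\sup_{x,y\ge0}\big[\min\{\eta,\,1-I(x,y)\}-J(x,y)\big], \tag{2}$$
$$\eta_*=\min\{J(x,y):\ I(x,y)+J(x,y)\le1\}. \tag{3}$$

**Theorem 1 (Achievability).** *Fix $r\ge2$. Suppose that $sD<1<s_rD$ and*
$$s^2\max\{\alpha+\beta,\ (k-2)\beta\}>1. \tag{4}$$
*There is an estimator, not depending on $\eta$, with the following property. For all $\eta\ge0$ and $\varepsilon>0$,*
$$\operatorname{err}(\hat\sigma)\le n^{\Psi(\eta)+\varepsilon}$$
*with probability $1-o(1)$, uniformly over adversaries with budget $n^\eta$.*

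**Theorem 2 (Converse).** *Suppose that $sD<1<D$, and let $\eta>\eta_*$ and $\varepsilon>0$. There is an adversary with budget $n^\eta$, making $O(\log^{10}n)$ edits at each vertex, such that for every $r=r(n)$ and every estimator,*
$$\operatorname{err}(\hat\sigma)> n^{\Psi(\eta)-\varepsilon}$$
*with probability $1-o(1)$. This holds even if the estimator knows the adversary's strategy and is given the labeled parent $(\sigma,G)$ up to isomorphism.*

**Remark 1 (The density condition).** Condition (4) is the second condition of (1) when $k=2$. Both conditions hold if $s^2(\alpha+\beta)>1$ or if $k>2+1/(s^2\beta)$, and so whenever $k\to\infty$. For fixed $\alpha,\beta,s$, only finitely many $k\ge3$ satisfy (1) but not (4). For these $k$ we prove the converse only.

### B. Exact community recovery

**Lemma 3.** *Suppose that $sD<1<D$. Then $0<\eta_*<sD$. The exponent $\Psi(\eta)$ is negative for $\eta<\eta_*$ and positive for $\eta>\eta_*$. There is $\eta_1<1$ such that $\Psi(\eta)=1-sD$ for all $\eta\ge\eta_1$.*

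**Corollary 4 (Critical budget).** *Under the assumptions of Theorem 1, exact recovery against all adversaries with budget $n^\eta$ is possible if $\eta<\eta_*$ and impossible if $\eta>\eta_*$.*

The exponent $\eta_*$ depends on neither $k$ nor $r$. For example, let $\alpha=4$, $\beta=0.49$, $s=1/2$ and $r=2$. Theorem 1 then applies for every $k\le \log n$, and numerically $\eta_*\approx0.15$.

**Corollary 5 (Loss of the gain).** *Let $D>1$ and $k=o(\log n)$.*

1. *For any $r=r(n)$, exact recovery against all adversaries with budget $n$ is possible if $sD>1$ and impossible if $sD<1$.*
2. *If the permutations are revealed, $r$ is fixed and $s_rD>1$, then exact recovery is possible against every monotone adversary.*

Thus the loss is caused by the unknown correspondence. For $\eta\ge\eta_1$ it extends to the number of errors, since $n^{1-sD+o(1)}$ is the error level of a single graph [9].

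## III. Outline of Proof

### A. Notation

Write $V=[n]$, $\ell=\log n$, $L=\sqrt\ell$ and $\Delta=\ell^3$. The notation $\tilde O(\cdot)$ hides powers of $\ell$, and "whp" means with probability $1-o(1)$. For a graph $\Gamma$, let $d_\Gamma(v,S)$ be the number of neighbors of $v$ in $S$. The *margin* of $v$ is
$$\operatorname{mar}_\Gamma(v)=d_\Gamma(v,V_{\sigma_v})-\max_{c\ne\sigma_v}d_\Gamma(v,V_c).$$
With $\lambda=s(p+q)/2$, the *score* of a labeling $\tau\in[k]^n$ is
$$\operatorname{sc}_\Gamma(\tau)=\sum_{u<v:\ \tau_u=\tau_v}\big(\mathbf 1\{uv\in\Gamma\}-\lambda\big).$$

### B. Achievability

Added edges can create false matches, but they always lie within communities. We therefore cluster first, and match using only the edges between clusters. Below, $K$ is the constant from Lemma 6.

**Step 1.** For each $j$, let $\tau_j$ maximize $\operatorname{sc}_{G_j}$. Let $H_j$ consist of the edges of $G_j$ whose endpoints have different $\tau_j$-labels.

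**Step 2.** For $j\ge2$, a *core matching* is a partial injection $\mu$ from the vertices of $G_1$ to those of $G_j$ with the following property. Each $u$ in its domain has at least 24 vertices $w$ in the domain with $uw\in H_1$ and $\mu(u)\mu(w)\in H_j$. Let $\mu_j$ be a core matching that is maximal under inclusion.

**Step 3.** Let $\operatorname{ov}_j(u,v)$ count the vertices $w$ in the domain of $\mu_j$ with $uw\in G_1$ and $v\mu_j(w)\in G_j$.

A vertex of $G_1$ is *regular* for $j$ if it and its neighbors have degree at most $\Delta$ in $G_1$, and at most $K$ of its neighbors are outside the domain of $\mu_j$. Regular vertices of $G_j$ are defined likewise, using the range of $\mu_j$.

Call $v$ the *$j$-th partner* of $u$ if both are regular, $\operatorname{ov}_j(u,v)\ge3$, and every other pair of the form $(u,v')$ or $(u',v)$ has overlap at most 2. When $s^2(\alpha+\beta)\le1$, we also require $v=\mu_j(u)$.

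**Step 4.** If $u$ has a partner $v_j$ for every $j\ge2$, output the most frequent $\tau_1$-label in the set
$$N_{G_1}(u)\cup\bigcup_{j\ge2}\mu_j^{-1}\big(N_{G_j}(v_j)\big).$$
Otherwise output $\tau_1(u)$.

Appendix A shows that, up to logarithmic factors, the errors are bounded by the number of vertices that lie near an edit and also have small margin in some subsample. The adversary must choose its locations before the subsampling, which leads to (2).

### C. Impossibility

The adversary selects about $n^\nu$ vertices of two communities, all with the same numbers of neighbors in their own community and in the other one. It groups their neighbors into small cells and makes the members of each cell interchangeable. A selected vertex can then be recognized only by its numbers of neighbors in the cells.

Using one cell per community would cost about $n^{2\nu}$ edits. Using many unrelated cells would allow the estimator to count the members of each community attached to them. We instead arrange the cells along a binary tree and interpolate between adjacent nodes, with polylogarithmically many vertices at each intermediate position. A missing vertex can then be moved across the entire tree without a detectable change in the data. Consequently, ambiguous vertices in distant parts of the tree can exchange labels. The details are in Appendix B.

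## IV. Conclusion and Open Problems

In the regime of Theorem 1, the improved clustering threshold of [1] survives $n^{\eta_*-\varepsilon}$ monotone edits and fails with $n^{\eta_*+\varepsilon}$. The exponent $\Psi$ describes the entire passage back to single-graph performance. Three questions remain.

- **Intermediate $k$.** Is $\eta_*$ still the critical exponent when (1) holds but (4) fails? Our proof does not exclude false partners created from vertices with almost no edges common to two subsamples.
- **One kind of edit.** Our adversary both adds and deletes edges. What is the trade-off if it may do only one of these?
- **Efficient algorithms.** Steps 1 and 2 use exhaustive search. Can the same trade-off be reached in polynomial time?

## Appendix A. Proof of Theorem 1

The analysis applies to every way of making the choices in Steps 1–4, so we may take all permutations to be the identity.

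Attach $r$ independent sampling coins to each vertex pair. Let $G_j$ and $G_j^0$ be the subsamples of $G$ and $G^0$ given by the $j$-th coins. Then $G_j$ is a monotone modification of $G_j^0$. Define the following objects.

- $T$ is the set of endpoints of edited pairs.
- $Z$ is the set of vertices with margin at most $L$ in some $G_j^0$.
- $Z'$ consists of $Z$ and the vertices with fewer than $L$ inter-community edges in some $G_1^0\cap G_j^0$, $j\ge2$.
- $G^{\rm low}$ is the subgraph of $G$ induced by the vertices of degree at most $4\Delta/s$.

### A. Typical events

**Lemma 6.** *There are constants $K$ and $0<\delta<\min\{sD/2,\,1-\eta_1\}$ such that the following hold whp, uniformly over adversaries. Statements about $G_1\cap G_j$ or $G_1^0\cap G_j^0$ refer to $j\ge2$.*

- **(P1)** *In $G^0$, degrees are at most $\Delta$, and distinct vertices have at most two common neighbors. Every set $S$ with $|S|\le n^{1-\delta}$ spans at most $K|S|$ edges.*
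- **(P2)** *Every vertex has at most $K$ $G^0$-neighbors in $Z'$.*
- **(P3)** *Every vertex has margin greater than $L$ in $\bigcup_jG_j^0$, and at least $L$ neighbors in each $G_1^0\cap G_j^0$. If $s^2(k-2)\beta>1$, it has $L$ such neighbors outside any two given communities.*
- **(P4)** *For every $j$ and $\tau$, if $\operatorname{sc}_{G_j^0}(\tau)\ge\operatorname{sc}_{G_j^0}(\sigma)$, then $\operatorname{err}(\tau)\le n^{1-\delta}$.*
- **(P5)** *Every injection $\mu:S\to V$ without fixed points maps at most $10|S|$ edges of $G^0[S]$ to edges of $G^0$.*
- **(P6)** *Every vertex of degree at most $\Delta$ in some $G_j$ belongs to $G^{\rm low}$.*
- **(P7)** *If $s^2(\alpha+\beta)>1$, no two distinct vertices within distance two in $G^{\rm low}$ both have degree at most $K+2$ in $G_1\cap G_j$.*

*Proof.* Condition on $\sigma$, and note that $np\le\alpha\ell^2$. We use two Chernoff bounds. For a constant $\gamma>0$ and independent binomials,
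$$\mathbb P\big(\operatorname{Bin}(m-O(1),\gamma p)-\operatorname{Bin}(m-O(1),\gamma q)\le2L\big)\le n^{-\gamma D+o(1)}. \tag{5}$$
Also, a sum of independent Bernoulli variables with mean at least $(\gamma-o(1))\ell$ is at most $L$ with probability at most $n^{-\gamma+o(1)}$.

*(P4).* Call $(a,c)$ dominant if $V_a\cap\tau^{-1}(c)$ contains more than half of each of $V_a$ and $\tau^{-1}(c)$. The dominant pairs form a partial matching of labels. Hence at least $\operatorname{err}(\tau)$ vertices $v$ have $(\sigma_v,\tau_v)$ not dominant.

Each such vertex lies in at least $m/2$ pairs that are together in exactly one of $\sigma,\tau$. Indeed, either $\tau$ separates it from half of its community, or its $\tau$-class contains more than $m/2$ vertices of other communities. So there are at least $m\operatorname{err}(\tau)/4$ such pairs.

These pairs contribute independent terms to $\operatorname{sc}_{G_j^0}(\tau)-\operatorname{sc}_{G_j^0}(\sigma)$. The moment generating function of each term at $\theta>0$ is at most
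$$\exp\big(\theta\lambda-sp(1-e^{-\theta})\big)\quad\text{or}\quad\exp\big(-\theta\lambda+sq(e^\theta-1)\big).$$
For a small fixed $\theta$, both are at most $e^{-c_0\ell/m}$ with a constant $c_0>0$. A labeling with error $t$ therefore scores at least as well as $\sigma$ with probability at most $n^{-c_0t/4}$. Up to renaming, there are at most $\binom ntk^t\le(ekn^\delta)^t$ such labelings when $t\ge n^{1-\delta}$. Take $\delta<c_0/8$ and sum over $t$.

*(P1).* The degree bound follows from Chernoff's inequality. The expected number of copies of $K_{2,3}$ is at most $n^5p^6=o(1)$. For $K>2/\delta$, the last assertion fails with probability at most
$$\sum_{1\le t\le n^{1-\delta}}n^t\Big(\frac{etp}{2K}\Big)^{Kt}=o(1).$$

*(P2).* Fix distinct $u,w_1,\dots,w_K$ and ignore the pairs among them. If $w_i\in Z'$, then its remaining edges give it margin at most $L+K$ in some $G_j^0$, or fewer than $L$ inter-community edges in some $G_1^0\cap G_j^0$. These events are independent over $i$ and independent of the edges $uw_i$. Each has probability at most $n^{-c_1}$, where $c_1=\min\{sD,s^2\beta\}/2$. The union bound $n(np)^Kn^{-c_1K}$ tends to zero for $K>2/c_1$.

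*(P3).* Apply the two Chernoff bounds, with $\gamma=s_r$ in (5), and use (4). The union over vertices and communities has $\tilde O(n)$ terms. Since $k$ is an integer, the strict inequalities hold with a gap independent of $n$.

*(P5).* Suppose that $|S|=t$ and more than $10t$ edges $f$ of $G^0[S]$ have $\mu(f)\in G^0$. At most $t/2$ of them satisfy $\mu(f)=f$. Among the others, join $f$ to $f'$ when $f'=\mu(f)$. This auxiliary graph has maximum degree at most two, so we can select $3t$ edges for which all $6t$ pairs $f,\mu(f)$ are distinct. There are at most $n^{2t}$ choices of $(S,\mu)$ and at most $n^{3t}$ choices of the selected pairs. The probability is at most $\sum_{t\ge1}(n^5p^6)^t=o(1)$.

*(P6).* Condition on $G$ and apply Chernoff's inequality at each vertex.

*(P7).* We first check that
$$\alpha s^2(2-s^2)>1. \tag{6}$$
If $\beta\le(1-s^2)\alpha$, this follows from $s^2(\alpha+\beta)>1$. Otherwise $1<D<\alpha(1-\sqrt{1-s^2})^2\le\alpha s^4$, which also gives (6).

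Let $d_u$ be the intra-community degree of $u$ in $G^0$, and assume the degree bound in (P1). Intra-community edges cannot be deleted. Given $(\sigma,G^0,G)$, the probability that $u\ne v$ both have degree at most $K+2$ in $G_1\cap G_j$ is therefore at most
$$\tilde O(1)(1-s^2)^{d_u+d_v}\le\tilde O(1)\big[(1-s^2)^{2d_u}+(1-s^2)^{2d_v}\big].$$
Each vertex has $\tilde O(1)$ others within distance two in $G^{\rm low}$. The total probability is thus at most
$$\tilde O(1)\sum_u\mathbb E(1-s^2)^{2d_u}=n^{1-\alpha s^2(2-s^2)+o(1)}=o(1).\qquad\square$$

### B. Vertices of small margin near the edits

The *closure* of a set is obtained by repeatedly adding a vertex with more than $2K$ $G^0$-neighbors in the current set. Under (P1), a set $S$ with $2|S|\le n^{1-\delta}$ has closure of size at most $2|S|$. Otherwise, after $|S|$ additions, we would have $2|S|$ vertices spanning more than $2K|S|$ edges.

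Let $\bar T$ be the closure of $T$. Let $T^+$ consist of $\bar T$ and its $G^0$-neighbors, and put
$$b=|T^+\cap Z|.$$

**Lemma 7.** *For every $\varepsilon>0$, whp $b\le n^{\Psi(\eta)+\varepsilon}$ and $|Z|\le n^{1-sD+\varepsilon}$.*

*Proof.* For a large constant $C$, whp every vertex has at most $C\ell$ $G^0$-neighbors in each community. We work on this event and on (P1), both of which are determined by $(\sigma,G^0)$.

Let $S$ be any set determined by $(\sigma,G^0,G)$ with $|S|=\tilde O(n^{\eta})$. For $c\ne\sigma_v$, define the profile of $(v,c)$ by
$$(x\ell,y\ell)=\big(d_{G^0}(v,V_{\sigma_v}),\,d_{G^0}(v,V_c)\big).$$
There are $O(\ell^2)$ profiles. By the binomial formula and $t!\ge(t/e)^t$, the expected number of pairs with a given profile is at most $n^{1-I(x,y)+o(1)}$, uniformly on $[0,C]^2$. The expected number with $v\in S$ is therefore at most $n^{\min\{\eta,1-I\}+o(1)}$.

The coins are independent of $(\sigma,G^0,G)$. For each such pair and each $z\in(0,1]$, the conditional probability that
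$$d_{G_j^0}(v,V_{\sigma_v})-d_{G_j^0}(v,V_c)\le L$$
is at most $z^{-L}n^{-J_z(x,y)}$.

At every point of $[0,C]^2$, some $z$ satisfies $\min\{\eta,1-I\}-J_z<\Psi(\eta)+\varepsilon/2$. By continuity and compactness, finitely many values of $z$ suffice. For these, $z^{-L}=n^{o(1)}$. Summing over profiles and over $j$, Markov's inequality gives $|S\cap Z|\le n^{\Psi(\eta)+\varepsilon}$ whp.

Taking $S=V$ and $\eta=1$ bounds $|Z|$. This also bounds $b$ when $\eta\ge\eta_1$. When $\eta<\eta_1<1-\delta$, the closure bound gives $|T^+|=\tilde O(n^\eta)$, and we take $S=T^+$. $\square$

### C. Analysis of the estimator

**Lemma 8.** *If (P1)–(P7) hold and $|Z|\le n^{1-2\delta}$, then $\operatorname{err}(\hat\sigma)=\tilde O(b)$. In particular, there are no errors when $b=0$.*

*Proof.* **The initial labelings.** A monotone edit cannot increase $\operatorname{sc}(\tau)-\operatorname{sc}(\sigma)$. By (P4), we may rename the labels so that $M_j=\{v:\tau_j(v)\ne\sigma_v\}$ has size at most $n^{1-\delta}$. Let $R_j=H_j\setminus G^0$ be the set of added edges that survive in $H_j$. We claim that
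$$|R_j|+|M_j\setminus Z|\le2\Delta b. \tag{7}$$

Let $S=M_j\setminus(Z\setminus T)$, so that $|S\cap Z|\le b$ and $M_j\subseteq S\cup Z$. Obtain $\tau'$ from $\tau_j$ by correcting the labels in $S$. Then $\tau'$ is correct on $T$. Every edge of $R_j$ becomes internal to a class, and no deleted edge is internal to a class of $\tau'$. Hence
$$0\ge\operatorname{sc}_{G_j}(\tau')-\operatorname{sc}_{G_j}(\tau_j)\ge|R_j|+\operatorname{sc}_{G_j^0}(\tau')-\operatorname{sc}_{G_j^0}(\tau_j).$$

We bound the last difference in three parts.

- Edges from $v\in S$ to $V\setminus M_j$ contribute at least $\operatorname{mar}_{G_j^0}(v)-d_{G^0}(v,M_j)$.
- Each edge from $S$ to $M_j$ contributes at least $-1$. By (P1) and (P2), $\sum_{v\in S}d_{G^0}(v,M_j)\le3K|S|$.
- Class sizes remain within $|M_j|$ of $m$, so each correction changes the penalty by at most $\lambda(2|M_j|+1)=o(1)$.

Margins exceed $L$ outside $Z$ and are always at least $-\Delta$. Therefore
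$$0\ge|R_j|+L|M_j\setminus Z|-\Delta b-(6K+1)\big(|M_j\setminus Z|+b\big),$$
which proves (7).

**The core matchings.** Let $F_j$ be the set of vertices $u$ in the domain with $\mu_j(u)\ne u$. Let $F_j'\subseteq F_j$ consist of those for which $u$ is incident to $R_1$ or $\mu_j(u)$ is incident to $R_j$. By (7), $|F_j'|=\tilde O(b)$.

For $u\in F_j\setminus F_j'$, the 24 edges required in Step 2 and their images all lie in $G^0$. At most two of them lead to correctly matched vertices, since such a vertex is a common neighbor of $u$ and $\mu_j(u)$. At least 22 therefore lead to $F_j$. By (P5),
$$11\big(|F_j|-|F_j'|\big)\le10|F_j|,$$
so $|F_j|=\tilde O(b)$.

Let $Q$ be the closure of
$$(T^+\cap Z)\ \cup\ \bigcup_{j\ge1}(M_j\setminus Z)\ \cup\ \bigcup_{j\ge2}\big(F_j\cup\mu_j(F_j)\big).$$
Since $b\le n^{1-2\delta}$, the closure bound gives $|Q|=\tilde O(b)$. Let $Q^+$ be the set of vertices within distance three of $Q$ in $G^0\cup G^{\rm low}$. Then $|Q^+|=\tilde O(b)$ as well.

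Put $B=V\setminus(Z'\cup\bar T\cup Q)$. Every $\tau_j$ is correct on $B$, and no pair with an endpoint in $B$ is edited. A vertex of $B$ has at most $5K$ $G^0$-neighbors outside $B$. It therefore has at least $L-5K\ge24$ neighbors in $B$ in the graph $H_1\cap H_j$. So the identity on $B$ is a core matching.

Since $B$ avoids $F_j\cup\mu_j(F_j)$, the union of this matching with $\mu_j$ is again a core matching. By maximality, $\mu_j$ contains the identity on $B$.

**Every $u\notin T^+\cup Q^+$ is its own $j$-th partner.** Neither $u$ nor its neighbors are in $T\cup Q$, and at most $K$ of its neighbors are outside $B$. Thus $u$ is regular in both graphs, and (P3) gives $\operatorname{ov}_j(u,u)\ge L-K$.

Let $v\ne u$. A vertex counted by $\operatorname{ov}_j(u,v)$ or $\operatorname{ov}_j(v,u)$ is correctly matched and is not in $T$. It is therefore a common $G^0$-neighbor of $u$ and $v$, so both overlaps are at most two.

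If $s^2(\alpha+\beta)\le1$, we must also check that $\mu_j(u)=u$. In this case $s^2(k-2)\beta>1$ by (4). By (P3), $u$ has at least $L-K$ neighbors in $G_1\cap G_j$ that belong to $B$ and lie outside the communities $\tau_1(u)$ and $\tau_j(u)$. The corresponding edges lie in $H_1\cap H_j$. Since $u\notin F_j\cup\mu_j(F_j)$, maximality gives $\mu_j(u)=u$.

**No $u\notin Q^+$ has a false partner.** If $s^2(\alpha+\beta)\le1$, this follows from $u\notin F_j$. Otherwise, suppose that its $j$-th partner is $v\ne u$.

By regularity and (P6), $u$ and its $G_1$-neighbors belong to $G^{\rm low}$, as do $v$ and its $G_j$-neighbors. No $G_1$-neighbor of $u$ is in $Q$. A vertex counted by $\operatorname{ov}_j(u,v)$ is thus correctly matched, so $u$ and $v$ are within distance two in $G^{\rm low}$. It follows that no $G_j$-neighbor of $v$ is in $Q$ either.

All but $K$ neighbors of $u$ in $G_1\cap G_j$ are therefore counted by $\operatorname{ov}_j(u,u)$, which is at most two by Step 3. The same holds for $v$ and $\operatorname{ov}_j(v,v)$. This contradicts (P7).

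**Every $u\notin Q^+$ is labeled correctly.** If $u$ lacks a partner, then $u\in T^+$. Since $u\notin Q$, we have $u\notin Z$, and then $u\notin M_1$. So the output $\tau_1(u)$ is correct.

Otherwise all partners of $u$ equal $u$. By regularity and (P6), none of its neighbors in $\bigcup_jG_j$ is in $Q$. The set in Step 4 is therefore this neighborhood with at most $rK$ vertices removed.

A member of this set that is mislabeled by $\tau_1$ belongs to $Z\setminus Q$, and hence not to $T$. It is thus a $G^0$-neighbor of $u$ in $Z$, and there are at most $K$ of these. By (P3) and monotonicity, the margin of $u$ in $\bigcup_jG_j$ exceeds $L>(r+2)K$. So the vote is correct. $\square$

Lemmas 6–8 prove Theorem 1.

## Appendix B. Proof of Theorem 2

### A. Choice of parameters

By Lemma 3, $\Psi(\eta)>0$. Choose $x,y,\nu$ such that
$$\nu<\min\{\eta,1-I(x,y)\},\qquad\nu-J(x,y)>\max\{0,\Psi(\eta)-\varepsilon/2\}. \tag{8}$$
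Since $I(x,y)<1<D$, inequality (12) below gives $x>y$. We may assume $y>0$, because increasing $y$ slightly from zero increases neither $I$ nor $J$. Put $X=\lfloor x\ell\rfloor$ and $Y=\lfloor y\ell\rfloor$.

By continuity, there is $z\in(0,1)$ with
$$x\,\frac{sz}{1-s+sz}=y\,\frac{s/z}{1-s+s/z}.$$
Let $t$ be the integer part of this common value times $\ell$. Tilt $\operatorname{Bin}(X,s)$ by $z$ and $\operatorname{Bin}(Y,s)$ by $1/z$. Both tilted laws have mean $t+O(1)$, so both give mass $\Omega(\ell^{-1/2})$ to $t$. Undoing the tilts gives
$$\theta:=\mathbb P(\operatorname{Bin}(X,s)=t)\,\mathbb P(\operatorname{Bin}(Y,s)=t)=n^{-J_z(x,y)+o(1)}\ge n^{-J(x,y)-o(1)}. \tag{9}$$

For $i\in\{1,2\}$, call $u\in V_i$ a *candidate* if in $G^0$ it lies on no triangle, has exactly $X$ neighbors in $V_i$, and has exactly $Y$ neighbors in $V_{3-i}$.

Whp each of the two communities contains at least $n^{1-I(x,y)-o(1)}$ candidates. To see this, fix $S\subset V_i$ of size $\lfloor m/\ell^2\rfloor$. Its vertices independently have the required numbers of neighbors outside $S$, each with probability $n^{-I(x,y)+o(1)}$. The number that do so is concentrated. By Markov's inequality, only an $o(1)$ fraction of them have a neighbor inside $S$, and only $n^{o(1)}$ vertices lie on triangles.

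Whp $G^0$ also has maximum degree at most $\Delta$. If the candidate count or the degree bound fails, the adversary does nothing.

### B. The adversary

Take a binary tree with $N=\lceil n^\nu\rceil$ nodes and diameter $O(\ell)$. Each node $a$ will carry two *cells* $C_{a,1}\subset V_1$ and $C_{a,2}\subset V_2$. A *pattern* is a vector of nonnegative integers indexed by the cells.

The *pure pattern* $P_{a,i}$ has entry $X$ at $(a,i)$, entry $Y$ at $(a,3-i)$, and zeros elsewhere. For each tree edge $aa'$ and each $i$, connect $P_{a,i}$ to $P_{a',i}$ by $X+Y$ steps. Each step moves one unit from some $(a,c)$ to $(a',c)$.

For each $i$, this gives a connected family $\mathcal P_i$ of $O(N\ell)$ patterns, with diameter $O(\ell^2)$. Every pattern in $\mathcal P_i$ has total $X$ on the cells in $V_i$ and total $Y$ on the cells in $V_{3-i}$.

Put $\rho=\lceil\ell^5\rceil$. Assign $\rho$ candidates from $V_i$ to each pattern in $\mathcal P_i$, so that all selected candidates are at pairwise distance at least four in $G^0$. This can be done greedily by (8), since each choice excludes only $O(\Delta^3)$ vertices. Let $U$ be the set of selected candidates.

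For each $u\in U$, distribute its neighbors in $V_1\cup V_2$ among the cells according to its pattern. This defines the cells, each of size $O(\rho\ell^2)$. Let $W$ be their union. The sets $U$ and $W$ are disjoint and independent in $G^0$, and each vertex of $W$ has exactly one neighbor in $U$.

For a cell $C\subset V_c$, let $A(C)$ be the set of vertices in $V_c\setminus U$ that have a $G^0$-neighbor in $C$. This set is disjoint from $W$. The adversary makes the following edits.

1. Delete all edges from $U$ to $V_3\cup\dots\cup V_k$.
2. Delete all inter-community edges from $W$ to $V\setminus U$.
3. For every cell $C$, join every vertex of $C$ to every vertex of $A(C)$.

These edits are monotone. There are $O(\rho\ell^2\Delta)=O(\ell^{10})$ at each vertex and $\tilde O(n^\nu)\le n^\eta$ in total. In the resulting graph, all neighbors of $U$ lie in $W$. The neighborhood of each $w\in C$ consists of $A(C)$ and one vertex of $U$.

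The choices must not leak information through the vertex names. To ensure this, fix a representative of each isomorphism class of labeled graphs $(\sigma,G^0)$. The adversary performs the construction deterministically on the representative, obtaining a graph $\bar G$. It then transports the edits by a uniformly chosen isomorphism $\varphi$ from the representative to $(\sigma,G^0)$.

The law of $(\sigma,G^0)$ is invariant under vertex permutations. Hence, conditionally on its isomorphism class, $\varphi$ is a uniform permutation. From now on we condition on a class for which the construction succeeds and reveal this class. The sets $U$, $W$ and the cells refer to the representative.

### C. Reduction to anonymous traces

Given the class, $G_2,\dots,G_r$ are independent of $(\sigma,G_1)$, because they are independently subsampled and uniformly permuted copies of $\bar G$. They can be treated as the estimator's private randomness, whatever the value of $r$.

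Write $G_1=\varphi(\bar G_1)$, where $\bar G_1$ is a subsample of $\bar G$. The *trace* of $u\in U$ is the vector of its numbers of $\bar G_1$-neighbors in the cells. The traces are independent. Each is obtained by *thinning* the pattern of $u$, that is, by retaining each unit with probability $s$.

Reveal $\varphi$ outside $U\cup W$, the set $\varphi(C)$ for each cell, the set $\varphi(U)$, and the trace attached to each name in $\varphi(U)$. Given these data, $G_1$ is independent of $\varphi|_U$, for the following two reasons.

- The edges not incident to $\varphi(U)$ form an independent subsample of $\varphi(\bar G-U)$. This graph is determined by the revealed data, since the members of each cell are twins in $\bar G-U$.
- The restriction of $\varphi$ to each cell is an independent uniform bijection onto its image. So the neighborhoods of the vertices of $\varphi(U)$ in $\varphi(C)$ form a uniform family of disjoint subsets with the revealed sizes.

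It therefore suffices to consider estimators that see only the traces, attached to uniformly permuted names.

The labels outside $\varphi(U)$ have been revealed, and $|U|=o(m)$. If $\operatorname{err}(\hat\sigma)\le n^{\Psi(\eta)-\varepsilon}=o(m)$, these labels determine the optimal renaming of $\hat\sigma$. We may thus count errors on $\varphi(U)$ without minimizing over renamings.

### D. Moving a vacancy

For a multiset $\kappa$ of patterns, let $\mathcal L(\kappa)$ be the law of the multiset of their independent thinnings. Write $\kappa-P$ for $\kappa$ with one copy of $P$ removed.

**Lemma 9.** *Suppose that $P'$ is obtained from $P$ by moving one unit, and that both occur at least $\rho/2$ times in $\kappa$. Then*
$$d_{\rm TV}\big(\mathcal L(\kappa-P),\mathcal L(\kappa-P')\big)=O(\rho^{-1/2}).$$

*Proof.* Each of $P,P'$ consists of their common part and one distinguished unit. If that unit is dropped, the thinning has the same law for both patterns.

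The total number of copies of $P$ and $P'$ is the same in the two populations. In both, the multiset of thinnings can therefore be generated by the same random map from two counts: the numbers of copies of $P$ and of $P'$ that retain their distinguished unit.

If $g,g'$ are the multiplicities in $\kappa$, the laws of these two counts are
$$\operatorname{Bin}(g-1,s)\otimes\operatorname{Bin}(g',s)\quad\text{and}\quad\operatorname{Bin}(g,s)\otimes\operatorname{Bin}(g'-1,s).$$
By unimodality, the distance between $\operatorname{Bin}(g-1,s)$ and $\operatorname{Bin}(g,s)$ is at most the largest atom of the former, which is $O(g^{-1/2})$. The same holds for $g'$. $\square$

### E. Exchanging labels

Let $\zeta_a$ be the trace with entry $t$ at both $(a,1)$ and $(a,2)$ and zeros elsewhere. Call a vertex *ambiguous* if it has a pure pattern $P_{a,i}$ and trace $\zeta_a$.

For each label $i$, the number $N_i$ of ambiguous vertices has law $\operatorname{Bin}(N\rho,\theta)$. By (8) and (9), its mean $\Lambda=N\rho\theta$ satisfies
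$$\Lambda\to\infty,\qquad n^{\Psi(\eta)-\varepsilon}=o(\Lambda). \tag{10}$$

Fix an integer $h$ and consider two experiments.

- **Experiment A.** Generate all traces. Then mark a uniform ordered $h$-tuple of distinct ambiguous vertices of each label. This is possible whp.
- **Experiment B.** First mark a uniform ordered $h$-tuple of distinct vertices with pure patterns of each label, and force them to be ambiguous. Then generate the other traces as usual.

The likelihood ratio of B to A is
$$\prod_{i=1}^2\frac{(N_i)_h}{(N\rho)_h\,\theta^h},$$
where $(\cdot)_h$ is the falling factorial. It tends to one in probability under A. So the two experiments are at total variation distance $o(1)$.

In B, let $a_1,\dots,a_{2h}$ be the tree nodes of the marked vertices. Their joint law is within $o(1)$ of that of independent uniform nodes. Given the marked vertices, the unmarked traces are thinnings of the full population with $2h$ vacancies.

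Move each vacancy of label $i$ along $\mathcal P_i$ to the pure pattern at the root of the tree. This takes $O(h\ell^2)$ steps, during which all multiplicities stay at least $\rho-2h$. By Lemma 9, the law of the multiset of unmarked traces changes by at most
$$O(h\ell^2\rho^{-1/2})=o(1).$$

Up to total variation $o(1)$, we may therefore assume that $a_1,\dots,a_{2h}$ are independent and uniform, and independent of the multiset of unmarked traces. The marked traces $\zeta_{a_1},\dots,\zeta_{a_{2h}}$ are then exchangeable, and the names are uniformly permuted.

Even if the set of marked names is revealed, its division into the two labels is now uniform given the observations. Hence, in experiment A,
$$\mathbb P(\text{all marked vertices are labeled correctly})\le\binom{2h}{h}^{-1}+o(1).$$

On the other hand, the marks in A are chosen uniformly among the ambiguous vertices and are not used by the estimator. If it makes at most $n^{\Psi(\eta)-\varepsilon}$ errors, then by (10) the marks avoid these errors except with probability $o(1)$. Consequently
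$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{err}(\hat\sigma)\le n^{\Psi(\eta)-\varepsilon}\big)\le\binom{2h}{h}^{-1}.$$
Since $h$ is arbitrary, Theorem 2 follows. $\square$

## Appendix C. Proofs of Lemma 3 and Corollaries 4 and 5

*Proof of Lemma 3.* The function $I$ is continuous and convex, with compact sublevel sets. The function $J$ is finite, nonnegative, convex and lower semicontinuous. Hence the supremum in (2) is attained, as is the minimum in (3) once its feasible set is shown to be nonempty.

For all $f,g>0$,
$$I(x,y)\ge x\log f-\alpha(f-1)+y\log g-\beta(g-1), \tag{11}$$
with equality only at $(x,y)=(\alpha f,\beta g)$. Put $z_0=\sqrt{\beta/\alpha}$. Taking $f=z_0$ and $g=1/z_0$ gives
$$I(x,y)\ge D+(y-x)\log(1/z_0). \tag{12}$$

Next take $f=1-s+sz_0$ and $g=1-s+s/z_0$. Then (11) gives $I+J_{z_0}\ge sD$, with equality at $(x_0,y_0)=(\alpha f,\beta g)$. At this point, $J_z$ is concave in $\log z$ and stationary at $z_0$, so $J=J_{z_0}$. Thus
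$$\min(I+J)=sD.$$
Since $f\ne1$, we have $I(x_0,y_0)>0$. The assertion about large $\eta$ follows with $\eta_1=1-I(x_0,y_0)$. We also obtain $\eta_*\le J(x_0,y_0)<sD$.

If $x>y$, then $J(x,y)>0$, because the derivative of $J_z$ at $z=1$ is $-s(x-y)$. If $x\le y$, then (12) gives $I\ge D>1$. Hence $\eta_*>0$.

Finally, $\Psi(\eta)\ge0$ exactly when some point satisfies $J\le\eta$ and $I+J\le1$, that is, when $\eta\ge\eta_*$. If $\eta>\eta_*$, move a minimizer of (3) slightly toward $(x_0,y_0)$. Convexity gives $J<\eta$ and $I+J<1$ at the new point, so $\Psi(\eta)>0$. $\square$

*Proof of Corollary 4.* If $\eta<\eta_*$, apply Theorem 1 with $\varepsilon<-\Psi(\eta)$. The error is then less than one. If $\eta>\eta_*$, apply Theorem 2. $\square$

*Proof of Corollary 5.* The impossibility statement follows from Theorem 2 with $\eta=1$.

For the positive statements we use [5, Theorems 1.1 and 4.1]. For $k=o(\log n)$ and $\sqrt\alpha-\sqrt\beta>1$, these show that a semidefinite program exactly recovers the communities of the SBM whp, even after arbitrary monotone edits.

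In the coupling of Appendix A, $G_1$ is a monotone modification of an SBM with parameters $(s\alpha,s\beta)$. Likewise, the correctly aligned union of the $r$ graphs is a monotone modification of an SBM with parameters $(s_r\alpha,s_r\beta)$. Applying the cited result to these two graphs proves the two positive statements. $\square$
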